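# The Minimax Regret of a Noise Profile in Online Regression with Paid Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online linear regression in which the learner pays to reduce the noise in its features. For the worst known mapping from payments to noise covariances, the optimal regret is of order $\sqrt T$. We ask what it is for a *given* mapping. Every mapping has a critical weight on payments. Below it the minimax regret is $\widetilde\Theta(\sqrt T)$, and above it the regret is $\widetilde O(T^{1/3})$. The critical weight is zero exactly when the noise precision is concave in the payment. For every concave precision, an explicit formula gives the minimax regret up to a factor $O(\ln^2T)$, uniformly in the mapping, the weight and the dimension. All exponents in $[0,1/3]$ occur, and averaging repeated measurements has exponent $1/3$. In particular, smoothness does not guarantee logarithmic regret, contrary to a hypothesis of Merlis, Jang and Cesa-Bianchi. When the mapping is unknown, concavity improves the optimal rate from $T^{2/3}$ to $\sqrt T$.

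## 1 Introduction

In online regression with paid features (Merlis, Jang and Cesa-Bianchi 2026), a learner starts each round by making a payment $c$. It then sees a feature vector corrupted by noise of covariance $\Sigma_n(c)$, predicts an output, and is charged its squared error plus $\lambda c$. When the profile $c\mapsto\Sigma_n(c)$ is known, Merlis et al. prove a regret bound of $\widetilde O(\sqrt T)$. Their matching lower bound uses a profile with a jump, and they suggest that smooth profiles might allow logarithmic regret.

A learner that knows its profile has little interest in the worst one. An experimenter who pays for measurement time faces a variance proportional to $1/c$. A buyer of data protected by the Gaussian mechanism, paying in proportion to the privacy parameter, faces $1/c^2$. Both curves are smooth, convex and decreasing. Are they equally hard? More generally, *what is the minimax regret of a given profile?*

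The answer depends on the precision $P(c)=\Sigma_n(c)^{-1}$. For $P(c)=c^\alpha I$ and any fixed $\lambda>0$, we obtain the following rates.

| Returns to payment | Exponent | Minimax regret |
|---|---|---|
| diminishing | $0<\alpha<1$ | $O(\ln^2T)$ |
| constant | $\alpha=1$ | $\widetilde\Theta(T^{1/3})$ |
| increasing | $\alpha>1$ | $\widetilde\Theta(\sqrt T)$ |

We first treat arbitrary profiles. Each has a critical weight $\bar\lambda\in[0,\infty]$ that separates regret $\widetilde\Theta(\sqrt T)$ from regret $\widetilde O(T^{1/3})$, and $\bar\lambda=0$ if and only if $P$ is concave. In the model of Merlis et al., a positive definite Lipschitz covariance allows $O(\ln T)$ regret for all $\lambda$ if and only if its inverse is concave.

We then determine the regret of every concave profile up to logarithmic factors. It is governed by intervals of payments over which the extra precision, in some direction, almost exactly pays for itself. A single elimination algorithm attains these rates. Finally, we show that concavity also helps when the profile is unknown.

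**Outline.** Section 2 reviews related work and Section 3 defines the model. Section 4 classifies known profiles, Section 5 treats unknown ones, and Section 6 lists open questions. Complete proofs are in the appendices.

## 2 Related Work

**Paid features.** Merlis et al. (2026) introduced the model, following work on noisy features (Cesa-Bianchi, Shalev-Shwartz and Shamir 2011) and paid experts (van der Hoeven et al. 2023). We use their covariance-corrected loss. Kim, Jang and Yun (2026) obtain the same rates, $\sqrt T$ and $T^{2/3}$, for logistic regression. From them we take the rule of making the largest payment not yet eliminated. Both papers on paid features study the worst case over profiles.

**Classification of regret rates.** Our question resembles the classification of partial monitoring games (Bartók et al. 2014). In statistical learning with the square loss, multiple minimizers cause slow rates, and fast rates return away from them (Lee, Bartlett and Williamson 1998; Mendelson 2008). The critical weight expresses the same principle for payments. Our formula for concave profiles is a modulus of continuity in the spirit of Donoho and Liu (1991).

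**Value of information.** Nonconcavity of the value of information is a classical topic in economics (Radner and Stiglitz 1984; Keppo, Moscarini and Smith 2008), where the buyer knows the distribution. Concavity of the information about a linear functional, used in Claim 2, is standard in optimal design (Pukelsheim 1993).

**Convex bandits.** For unknown profiles we use the interval search of Agarwal et al. (2011) and the uninformative-price argument of Broder and Rusmevichientong (2012).

## 3 Setting

A *profile* is a right-continuous map $P$ from $[0,1]$ to positive semidefinite $d\times d$ matrices that is nondecreasing in the order $\preceq$ and has $P(c)\succ0$ for $c>0$. Concavity also refers to this order.

There are $T\ge2$ rounds. In round $t$, a vector $x_t$ is drawn independently from an unknown law, and $y_t=x_t^\top\theta^*$. The learner pays $c_t$ and observes $\hat x_t=x_t+n_t$. Given $c_t$, the noise is centered, independent of $x_t$ and of the past, and has a fixed law with covariance $\Sigma_n(c_t)=P(c_t)^{-1}$. The learner predicts $\hat y_t$ by any rule and then sees $y_t$. If $P(0)$ is singular, payments must be positive, and optimal losses at $0$ are defined as limits.

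**Additional notations.** We write $\|z\|_M^2=z^\top Mz$, $\Sigma_x=\mathbb E[xx^\top]$, $\Sigma_c=\Sigma_x+\Sigma_n(c)$ and $\iota=\ln(2T)$. The subgaussian norm is $\|\cdot\|_{\psi_2}$.

**Regularity assumptions.** Fix a known $L\ge2$. An *instance* consists of $\theta^*$ and feature and noise laws such that, for all $c$ and $\nu$,
$$\mathbb E[y^2]\le1,\qquad \|y\|_{\psi_2}\le L,\qquad \|\nu^\top\hat x(c)\|_{\psi_2}\le L\|\nu\|_{\Sigma_c}.$$
Centered Gaussian laws with $\mathbb E[y^2]\le1$ always qualify, and we call these *Gaussian instances*. The letter $C$ denotes constants that depend only on $L$.

**Remark 1.** Merlis et al. assume $R^2$-subgaussian features and noise, and bound the norms of $\theta^*$, $\mathbb E[x]$ and the comparator by $S$. We call this the *bounded model* and return to it in Corollary 1. Our assumptions allow unbounded profiles such as $\Sigma_n(c)=I/c$, and our comparator is unconstrained.

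**Optimality criterion.** A payment and a linear predictor have loss
$$\ell(c,\nu)=\|\nu-\theta^*\|_{\Sigma_x}^2+\|\nu\|^2_{\Sigma_n(c)}+\lambda c .$$
With $\nu_c=\Sigma_c^{-1}\Sigma_x\theta^*$, completing the square gives
$$\ell(c,\nu)=\ell^*(c)+\|\nu-\nu_c\|_{\Sigma_c}^2,\qquad \ell^*(c)=r(c)+\lambda c,\qquad r(c)=\mathbb E[y^2]-\|\nu_c\|^2_{\Sigma_c}.\tag{1}$$
The *risk curve* $r$ depends only on second moments, and $\|\nu_c\|_{\Sigma_c}\le1$. It takes values in $[0,1]$ and is nonincreasing and right-continuous, hence lower semicontinuous. Thus $\ell^*=\min_c\ell^*(c)$ is attained at some $c^*\le\bar c:=\min\{1,1/\lambda\}$. The *gap* of a payment is $g(c)=\ell^*(c)-\ell^*$.

**Claim 1.** *If $a<b$ and $\Sigma_n(a)-\Sigma_n(b)\preceq\gamma\Sigma_n(a)$, then $\|\nu_a-\nu_b\|_{\Sigma_b}^2\le\gamma(r(a)-r(b))$. The value $\gamma=1$ is always allowed.*

For $w\ne0$, let $\mathcal I(w)$ be the Gaussian instance with $y\sim\mathcal N(0,1)$, $x=yw$ and $\theta^*=w/\|w\|^2$.

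**Claim 2.**

1. *The risk curve of $\mathcal I(w)$ is $1/(1+w^\top P(c)w)$.*
2. *If $r$ is a risk curve and $\epsilon>0$, then $r/(1+\epsilon r)$ is the risk curve of a Gaussian instance with the same profile.*
3. *If $\mathbb E[y^2]>0$, then $r>0$. If in addition $P$ is concave, then $1/r$ is concave, so $\ell^*(\cdot)$ is convex.*

### 3.1 Regret Definition

The regret of a learner and the minimax regret of a profile are
$$\mathrm{Reg}(T)=\mathbb E\Big[\sum_{t=1}^T\big((\hat y_t-y_t)^2+\lambda c_t\big)\Big]-T\ell^*,\qquad \mathcal R_T(P,\lambda)=\inf_{\text{learners}}\ \sup_{\text{instances}}\mathrm{Reg}(T).$$
Here the learner knows $P$ and $\lambda$. The following standard two-point bound holds for arbitrary prediction rules.

**Lemma 1.** *On a Gaussian instance, $\mathrm{Reg}(T)\ge\mathbb E\sum_tg(c_t)$. Suppose that two Gaussian instances satisfy $g_+(c)+g_-(c)\ge s$ for all $c$, and that the laws of the first $n\le T$ rounds satisfy $\mathrm{KL}(\mathbb P_-,\mathbb P_+)\le k$. Then one of the two regrets is at least $nse^{-k}/8$.*

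## 4 Classification of Known Noise Covariances

Say that an instance has a *tie at $\lambda$* if $r(c)+\lambda c$ has two distinct minimizers. The *critical weight* of the profile is
$$\bar\lambda=\sup\{\lambda>0:\text{ some instance has a tie at }\lambda\},\qquad\sup\emptyset=0.$$
Ties lead to $\sqrt T$ regret. Near-ties could in principle be almost as harmful, but above the critical weight they are excluded uniformly over instances.

**Proposition 1.** *We have $\bar\lambda=0$ if and only if $P$ is concave. For any profile, if $\epsilon\in(0,1]$ and $(1+\epsilon)^2\bar\lambda<\lambda$, then every instance satisfies*
$$|r(c)-r(c^*)|\le4\sqrt{g(c)/\epsilon}\qquad\text{for all }c.\tag{2}$$

*Proof sketch.* For small $w$, the risk of $\mathcal I(w)$ is close to $1-w^\top P(c)w$. A failure of concavity therefore gives a nonconvex risk curve, and hence a tie. For (2), write $r$ as a strongly convex function of the risk curve $r/(1+\epsilon r)$. The latter has no ties at the relevant weights, so it has a supporting line at $c^*$. The transformation adds a quadratic term to that line. ∎

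Our algorithm compares payments in pairs. The difference between two losses is easy to estimate when the corresponding predictors are close, and the confidence width reflects this.

> **Algorithm 1: Pairwise elimination of payments**
>
> **Initialize:** $\mathcal A=\{k\bar c/T:1\le k\le T\}$, $n=\lceil C_0(d+\iota)\rceil$, and $\hat\nu_c=0$ for all $c$.
>
> **Repeat** until round $T$:
>
> 1. Pay $b=\max\mathcal A$ for $n$ rounds, predicting $\hat\nu_b^\top\hat x_t$ clipped to $[-L\sqrt{2\iota},L\sqrt{2\iota}]$.
> 2. From these $n$ rounds, form $\hat\Sigma=\frac1n\sum_t\hat x_t\hat x_t^\top$ and, for $c\in\mathcal A$,
> $$\hat\ell(c,\nu)=\tfrac1n\textstyle\sum_t(\nu^\top\hat x_t-y_t)^2+\nu^\top(\Sigma_n(c)-\Sigma_n(b))\nu+\lambda c.$$
> Let $\hat\nu_c$ be a minimizer and $\hat\ell(c)$ the minimum.
> 3. Remove every $c$ for which some $c'\in\mathcal A$ satisfies
> $$\hat\ell(c)-\hat\ell(c')>W(c,c'):=C_1\Big(\sqrt{\iota/n}\,\|\hat\nu_c-\hat\nu_{c'}\|_{\hat\Sigma}+(d+\iota)/n\Big).$$
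> 4. Double $n$.

The constants $C_0,C_1$ depend only on $L$. Since $c\le b$, each minimization is a convex least-squares problem.

For $H\ge1$, call an instance *$H$-stable* if, for all $0<a<b\le1$,
$$\|\nu_a-\nu_b\|_{\Sigma_b}^2\le H\max\{g(a),g(b)\}+H^2/T.\tag{3}$$

**Proposition 2.** *On an $H$-stable instance, Algorithm 1 has regret at most $C(H\iota^2+d\iota)$.*

The algorithm does not need to know $H$. Combining the two propositions with a lower bound gives the classification.

**Theorem 1.** *Fix a profile $P$ and a weight $\lambda>0$.*

1. *If $\lambda<\bar\lambda$, then $\mathcal R_T(P,\lambda)=\widetilde\Theta(\sqrt T)$.*
2. *If $\lambda>\bar\lambda$, then $\mathcal R_T(P,\lambda)=\widetilde O(T^{1/3})$. If in addition $\Sigma_n$ is Lipschitz on $[0,1]$, then $\mathcal R_T(P,\lambda)=O(\ln^2T)$.*

**Corollary 1.** *In the bounded model, let $\Sigma_n$ be known and Lipschitz, with $0\prec\Sigma_n(1)\preceq\Sigma_n(0)\preceq R^2I$. If $\Sigma_n^{-1}$ is concave, then regret $O(\ln T)$ is achievable for every $\lambda>0$. Otherwise, the minimax regret is $\Omega(\sqrt T)$ for every sufficiently small $\lambda>0$.*

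For example, the analytic profiles $\Sigma_n(c)=(2-c)I$ and $e^{-c}I$ force $\sqrt T$ regret. The nondifferentiable precision $(1+\min\{c,1/2\})I$ allows logarithmic regret.

### 4.1 The Regret of a Concave Profile

Let $P$ be concave. For $0\le a<b\le1$ and $u\in\mathbb R^d$, set $m=(a+b)/2$, $D=P(b)-P(a)$ and $F_u(c)=\lambda c-u^\top P(c)u$. Define
$$\sigma=\|Du\|_{\Sigma_n(m)},\qquad \Delta=\max_{[a,b]}F_u-\min_{[a,b]}F_u+(u^\top Du)^2>0,$$
and
$$\Gamma_T(P,\lambda)=\sup_{a<b,\ u^\top P(m)u\le1/4}\ \min\Big\{\sigma\sqrt T,\ \frac{\sigma^2}{\Delta}\Big\}.$$
The quantity $\Delta$ measures how flat the loss can be on $[a,b]$, while $\sigma$ measures the noise in a comparison of $a$ with $b$. The formula involves no distributions.

**Theorem 2.** *For every concave profile, every $\lambda>0$ and every $T\ge\max\{d,2\}$,*
$$\frac1C\big(\Gamma_T(P,\lambda)+d\big)\ \le\ \mathcal R_T(P,\lambda)\ \le\ C\big(\Gamma_T(P,\lambda)+d\big)\ln^2(2T).$$

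*Proof sketch.* Take $u=\Sigma_n(m)\nu_m$. An exact identity shows that if $a$ and $b$ are nearly optimal, then $\Delta$ is small and $\nu_b-\nu_a$ is close to $Du$. This gives stability with $H=O(1+\Gamma_T)$. Conversely, each triple $(a,b,u)$ of large value yields two rank-one instances that disagree on whether $a$ or $b$ is better. Paying more than $b$ does not distinguish them cheaply: information grows at most linearly in the payment, and the gap grows at least linearly. ∎

**Corollary 2.** *Fix $d$ and $\lambda>0$. The profiles $P(c)=c^\alpha I$ have the rates displayed in Section 1. For $\beta\in(0,1]$, the profile $P(c)=\big(c-\frac{c^{1+\beta}}{1+\beta}\big)I$ has minimax regret $\widetilde\Theta(T^{\beta/(1+2\beta)})$.*

**The exponent $1/3$.** Informally, with $P(c)=cI$ the learner must decide whether the data is worth buying at all. If the right payment is either $0$ or $h$, a mistake costs about $h^2$ per round. A round at payment $h$ provides only about $h^3$ nats on this question. For $h=T^{-1/3}$ it remains unresolved, at a total cost of $T^{1/3}$.

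## 5 Extension to Unknown Noise Covariances

The $T^{2/3}$ lower bound of Merlis et al. perturbs the variance $(1-c)/(1+c)$, whose reciprocal is convex. No such bound holds within the concave class.

**Theorem 3.** *If $P$ is unknown but concave, regret $\widetilde O(\sqrt T+d)$ is achievable, uniformly in $P$ and $\lambda$. For $d=1$ and $\lambda=1/4$, every learner has regret $\Omega(\sqrt T)$ on some unknown affine precision.*

*Proof sketch.* By Claim 2, the optimal loss is convex in the payment, so an interval search needs to try only $O(\ln T)$ payments. The lower bound uses two affine precisions that cross near their optimal payments. ∎

## 6 Summary and Future Work

The difficulty of learning what to pay depends on the returns to payment, measured in precision. Concavity characterizes the profiles that avoid $\sqrt T$ regret at every weight, and $\Gamma_T+d$ gives their regret up to logarithmic factors.

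For nonconcave profiles, we leave open the rate at $\lambda=\bar\lambda$ and the exact rate above $\bar\lambda$. We also do not treat singular noise covariances. Another direction is to pay separately for each feature, in which case the remaining payments need not have a largest element.

## Appendix A: Properties of the Problem

**Proof of Claim 1.** The hypothesis gives $(1-\gamma)\Sigma_a\preceq\Sigma_b\preceq\Sigma_a$. Hence $M=I-\Sigma_b^{1/2}\Sigma_a^{-1}\Sigma_b^{1/2}$ satisfies $0\preceq M\preceq\gamma I$. With $\xi=\Sigma_b^{-1/2}\Sigma_x\theta^*$,
$$\|\nu_a-\nu_b\|_{\Sigma_b}^2=\xi^\top M^2\xi\le\gamma\,\xi^\top M\xi=\gamma(r(a)-r(b)).\qquad∎$$

**Proof of Claim 2.** Let $v=\mathbb E[y^2]$. If $v=0$, then $r=0$ and there is nothing to prove. Otherwise put $w=\Sigma_x\theta^*/v$ and $\Sigma_\perp=\Sigma_x-vww^\top$, the second moment of $x-yw$. Then $w^\top\theta^*=1$ and $\Sigma_\perp\theta^*=0$. For $c>0$, the Sherman–Morrison and Woodbury identities give
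$$\frac1{r(c)}=\frac1v+w^\top(\Sigma_\perp+\Sigma_n(c))^{-1}w=\frac1v+\min_z\Big\{\|z\|^2+\|w-\Sigma_\perp^{1/2}z\|^2_{P(c)}\Big\}.$$
Part 1 is the case $v=1$, $\Sigma_\perp=0$. For part 2, keep $\theta^*,w,\Sigma_\perp$ and replace $1/v$ by $1/v+\epsilon$. Part 3 follows because a minimum of concave functions is concave. All three extend to $c=0$ by taking limits. ∎

**Proof of Lemma 1.** On a Gaussian instance $\mathbb E[y\mid\hat x(c)]=\nu_c^\top\hat x(c)$. Every prediction therefore has conditional mean squared error at least $r(c_t)$, which proves the first statement. For $t\le n$, apply Lemma 3 (Appendix D) to the event $\{g_+(c_t)\ge s/2\}$. On its complement $g_-(c_t)\ge s/2$, so
$$\mathbb E_+g_+(c_t)+\mathbb E_-g_-(c_t)\ge se^{-k}/4.$$
Summing over $t$ concludes the proof. ∎

## Appendix B: Proofs for Known Noise Covariances

### B.1 Proof of Proposition 1

We begin with an observation. Let $f$ be a risk curve, and suppose that $f(c)+\mu c$ has a unique minimizer $c(\mu)$ for every $\mu$ in an interval. The minimum value is $1$-Lipschitz in $\mu$. If $\mu_k\to\mu$, lower semicontinuity shows that every limit point of $c(\mu_k)$ is a minimizer for $\mu$. Hence both $c(\mu)$ and $f(c(\mu))$ are continuous on that interval.

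*Concave profiles.* Suppose that $a<b$ are tied at $\lambda>0$, so that $r(a)>r(b)>0$. By Claim 2, $r((a+b)/2)$ is at most the harmonic mean of $r(a)$ and $r(b)$. This is strictly below their arithmetic mean, so the midpoint is better than both, a contradiction.

*Nonconcave profiles.* Choose $w$ such that $p(c)=w^\top P(c)w$ is not concave. For all small $s>0$, the risk curve $r=1-sp+O(s^2)$ of $\mathcal I(\sqrt s\,w)$ is not convex.

Suppose that it has no tie at any $\mu>0$, and put $c_0=\sup_\mu c(\mu)$. Since $c(\mu)\le1/\mu$, continuity shows that every point of $(0,c_0)$ equals some $c(\mu)$. Thus $r$ has a supporting line at each such point. For $c\ge c_0$, we have $r(c)\le r(c(\mu))\le r(1)+\mu$ for all $\mu>0$, so the horizontal line supports $r$ at $c$. Therefore $r$ is convex, a contradiction. Hence $\bar\lambda>0$.

*Proof of (2).* Let $f=r/(1+\epsilon r)$, which is a risk curve by Claim 2. Then $r=\psi(f)$ for $\psi(s)=s/(1-\epsilon s)$. On $[0,1/(1+\epsilon)]$,
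$$1\le\psi'\le(1+\epsilon)^2\le4,\qquad\psi''\ge2\epsilon.$$
The minimizer $c(\mu)$ for $f$ is unique for $\mu\in[\lambda/(1+\epsilon)^2,\lambda]$. The continuous function $\mu\psi'(f(c(\mu)))$ is at most $\lambda$ at the left endpoint and at least $\lambda$ at the right one. Choose $\mu$ where it equals $\lambda$, and put $c_1=c(\mu)$. For any $c$, with $\delta=f(c)-f(c_1)$,
$$\ell^*(c)-\ell^*(c_1)\ge\psi'(f(c_1))\big(\delta+\mu(c-c_1)\big)+\epsilon\delta^2\ge\epsilon\delta^2 .$$
So $c_1$ is the optimal payment $c^*$, which is unique since $\lambda>\bar\lambda$. Finally, $|r(c)-r(c^*)|\le4|\delta|\le4\sqrt{g(c)/\epsilon}$. ∎

### B.2 Proof of Proposition 2

All grid payments have gap at most $2$. Rounding $c^*$ upwards shows that a best grid payment $c^\circ$ has $g(c^\circ)\le1/T$.

*Concentration.* Consider a completed epoch of length $n\le T$ with payment $b$, and condition on the past. Put $\delta^2=(d+\iota)/n$. The error
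$$\mathcal E(\nu)=\hat\ell(c,\nu)-\ell(c,\nu)=\tfrac1n\textstyle\sum_t(\nu^\top\hat x_t-y_t)^2-\mathbb E(\nu^\top\hat x(b)-y)^2$$
does not depend on $c$. For active $c$ we have $\|\nu_c\|_{\Sigma_b}\le\|\nu_c\|_{\Sigma_c}\le1$, so $\|\nu_c^\top\hat x(b)-y\|_{\psi_2}\le2L$. If $C_0$ is large enough, then with probability at least $1-T^{-2}$, for all active $c,c'$:

- (i) $\frac12\Sigma_b\preceq\hat\Sigma\preceq\frac32\Sigma_b$;
- (ii) $\|\nabla\mathcal E(\nu_c)\|_{\Sigma_b^{-1}}\le C\delta$;
- (iii) $|\mathcal E(\nu_c)-\mathcal E(\nu_{c'})|\le C\sqrt{\iota/n}\,\|\nu_c-\nu_{c'}\|_{\Sigma_b}$.

For (i) and (ii), apply Lemma 2 with $k=C(d+\iota)$ to $(h^\top\hat x)^2$ and $(h^\top\hat x)(\nu_c^\top\hat x-y)$. Here $h$ ranges over a $1/4$-net of the $\Sigma_b$-unit sphere, of size at most $9^d$. For (iii), apply it with $k=C\iota$ to the product of $(\nu_c-\nu_{c'})^\top\hat x$ and $(\nu_c+\nu_{c'})^\top\hat x-2y$, for at most $T^2$ pairs.

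*Estimation.* The quadratic $\hat\ell(c,\cdot)$ has gradient $\nabla\mathcal E(\nu_c)$ at $\nu_c$. By (i), its Hessian is $2(\hat\Sigma+\Sigma_c-\Sigma_b)\succeq\Sigma_c\succeq\Sigma_b$. Hence (ii) gives
$$\|\hat\nu_c-\nu_c\|_{\Sigma_c}^2\le C\delta^2,\qquad0\le\ell^*(c)+\mathcal E(\nu_c)-\hat\ell(c)\le C\delta^2.\tag{4}$$
Combine (4) with (i), (iii) and $\sqrt{\iota/n}\le\delta$. For $C_1$ large enough,
$$\big|\hat\ell(c)-\hat\ell(c')-g(c)+g(c')\big|\le W(c,c')\le C\Big(\sqrt{\iota/n}\,\|\nu_c-\nu_{c'}\|_{\Sigma_b}+\delta^2\Big).$$

*Elimination.* As long as these events hold, $c^\circ$ stays active, and every survivor satisfies $g(c)\le1/T+2W(c,c^\circ)$. Since $\Sigma_b\preceq\Sigma_{\max\{c,c^\circ\}}$ and $g(c^\circ)\le g(c)$, stability yields
$$g(c)\le C\Big(\sqrt{H\iota\,g(c)/n}+H\sqrt{\iota/(nT)}+\delta^2\Big).$$
Solving, and using $n\le T$, gives $g(c)\le C(H\iota+d)/n$. By (1) and (4), the next epoch has regret at most $C(H\iota+d)$ before clipping. There are $O(\iota)$ epochs, and the first costs at most $C(d+\iota)$.

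*Clipping and failures.* Clipping increases the expected loss of a round by at most $4\mathbb E[y^2\mathbf 1\{|y|>L\sqrt{2\iota}\}]\le C/T$. It also bounds the conditional expected loss of every round by $C\iota$. The probability that any epoch fails is at most $1/T$, so failures contribute at most $C\iota$. ∎

### B.3 Upper Bounds in Theorem 1 and Corollary 1

By Claim 1, every instance is $\sqrt T$-stable. This proves the upper bound in part 1.

For part 2, choose $\epsilon$ as in Proposition 1 and write $G=\max\{g(a),g(b)\}$. Claim 1 and (2) give
$$\|\nu_a-\nu_b\|_{\Sigma_b}^2\le r(a)-r(b)\le8\sqrt{G/\epsilon}.\tag{5}$$
By the AM–GM inequality, (3) holds with $H=(16T/\epsilon)^{1/3}$.

If $\Sigma_n$ is Lipschitz, then $\Sigma_n(1)\succ0$ allows $\gamma=\kappa(b-a)$ in Claim 1, with $\kappa$ depending only on $P$. We also have $\lambda(b-a)\le G+r(a)-r(b)$ and $r(a)-r(b)\le1$. Using (5),
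$$\|\nu_a-\nu_b\|_{\Sigma_b}^2\le\frac\kappa\lambda\Big(G+\frac{64G}\epsilon\Big)\le H_0G,\qquad H_0=1+\frac{65\kappa}{\lambda\epsilon}.\tag{6}$$
Proposition 2 now proves part 2.

In the bounded model $\mathbb E[y^2]\le S^2(R^2+S^2)$, so after rescaling $y$ and $\lambda$ we may assume $\mathbb E[y^2]\le1$. For concave $P$, inequality (6) holds for every $\lambda$, including when $a=0$, since it involves only second moments. Write $|\nu|=\|\nu\|_{\Sigma_n(1)}$. By (1) and (6),
$$|\nu-\nu_{c^*}|^2\le2H_0\big(\ell(c,\nu)-\ell^*\big).\tag{7}$$

After round $t$, play a minimizer over $c\in[0,1]$ and $|\nu|\le1$ of the estimator of Merlis et al.,
$$\frac1t\sum_{s\le t}\Big((\nu^\top\hat x_s-y_s)^2+\nu^\top(\Sigma_n(c)-\Sigma_n(c_s))\nu\Big)+\lambda c.$$
Up to a constant in $(c,\nu)$, its error is $\nu^\top M_t\nu-2\nu^\top q_t$. Here $M_t$ and $q_t$ are the averages of the martingale differences $\hat x_s\hat x_s^\top-\Sigma_{c_s}$ and $\hat x_sy_s-\Sigma_x\theta^*$. These have uniformly bounded second moments. Hence the Lipschitz constant $\Lambda_t$ of the error on $\{|\nu|\le1\}$ satisfies $\mathbb E\Lambda_t^2=O(1/t)$.

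The pair $(c^*,\nu_{c^*})$ is feasible. By (7), the excess loss $X$ of the chosen pair satisfies $X\le\Lambda_t\sqrt{2H_0X}$. Thus $\mathbb EX=O(1/t)$, and the regret is $O(\ln T)$. Constraining the comparator can only reduce it. ∎

### B.4 Upper Bound in Theorem 2

Concavity and $P(0)\succeq0$ imply
$$P(c')\preceq(c'/c)P(c)\qquad\text{for }0<c\le c'.\tag{8}$$
In particular $D\preceq P(b)\preceq2P(m)$. Writing $A=u^\top Du$, every triple in the definition of $\Gamma_T$ therefore satisfies
$$\sigma^2\le2A\le4\|u\|^2_{P(m)}\le1.\tag{9}$$

Fix an instance and $0<a<b$, and put $G=\max\{g(a),g(b)\}$. Take
$$u=\Sigma_n(m)\nu_m=\Sigma_x(\theta^*-\nu_m).$$
Then $u^\top P(m)u=\nu_m^\top\Sigma_x(\theta^*-\nu_m)\le\mathbb E[y^2]/4\le1/4$. Expanding the squares gives, for all $c>0$ and $\nu$,
$$\ell(c,\nu)-\ell^*(m)=F_u(c)-F_u(m)+\|\nu-\nu_m\|_{\Sigma_x}^2+\|\nu-P(c)u\|^2_{\Sigma_n(c)}.\tag{10}$$

Let $f(c)=F_u(c)-F_u(m)$, a convex function that vanishes at $m$. Let $J_c\ge0$ be the sum of the two squared norms in (10) at $\nu=\nu_c$. Then $f(c)+J_c\le G$ for $c\in\{a,b\}$. On $[a,b]$, convexity gives $f(c)\le G$ and $f(c)\ge-f(2m-c)\ge-G$. Since $f(a)+f(b)\ge0$, we also have $J_a+J_b\le2G$.

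Put $e_c=\nu_c-P(c)u$, so that $\nu_b-\nu_a=Du+e_b-e_a$. Splitting $\Sigma_b=\Sigma_x+\Sigma_n(b)$ and using $\Sigma_n(b)\preceq\Sigma_n(m)\preceq\Sigma_n(a)$ gives
$$\|\nu_a-\nu_b\|^2_{\Sigma_b}\le3\sigma^2+3(J_a+J_b)\le3\sigma^2+6G.$$

Next, (10) implies $r(a)-r(b)=A+J_a-J_b$. By (5) with $\epsilon=1$, we get $A\le8\sqrt G+2G$. As $A\le1/2$, it follows that $A^2\le100G$, and so $\Delta\le102G$. The definition of $\Gamma_T$ now gives
$$\sigma^2\le\max\{\Gamma_T^2/T,\ 102\,\Gamma_TG\}.$$
Every instance is therefore $306(1+\Gamma_T)$-stable, and Proposition 2 applies. ∎

### B.5 Lower Bounds for Known Noise Covariances

**Theorem 1.** Take a Gaussian instance in which $a<b$ are tied at some $\lambda'>\lambda$. Multiplying $\theta^*$ by $\sqrt{\lambda/\lambda'}$ gives an instance with a tie at $\lambda$ and $\mathbb E[y^2]<1$. Let $r$ be its risk curve.

Multiply $\theta^*$ again by $\sqrt{1\pm\eta}$, where $\eta=\eta_0/\sqrt T$ and $\eta_0\le1/2$ is small enough to keep $\mathbb E[y^2]\le1$. The two instances have $\ell_\pm^*(c)=\ell^*(c)\pm\eta r(c)$. Hence
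$$g_+(c)+g_-(c)\ge2\ell^*(c)-\ell_+^*(b)-\ell_-^*(a)\ge\eta\big(r(a)-r(b)\big)=\eta\lambda(b-a).$$
The law of $\hat x(c)$ is the same in both. Given $\hat x(c)$, the output has law $\mathcal N\big(\sqrt{1\pm\eta}\,\nu_c^\top\hat x,(1\pm\eta)r(c)\big)$. Each round therefore contributes at most $C\eta^2/r(1)$ to the divergence, and Lemma 1 gives regret $\Omega(\sqrt T)$. ∎

**Corollary 1.** Start the preceding construction from the instance $\mathcal I(\sqrt s\,w)$ of Appendix B.1, with $s\|w\|^2\le R^2$. Its predictors are uniformly bounded because $\|\nu_c\|_{\Sigma_n(1)}\le1$. The construction multiplies them and $\theta^*$ by at most $\sqrt{2\lambda/\lambda'}$. For small $\lambda$, all have norm at most $S$. Both instances then lie in the bounded model, and the constraint on the comparator is inactive. ∎

**Theorem 2, the term $d$.** Take Gaussian noise, $x\sim\mathcal N(0,B^2I)$ and $\theta^*=\xi/B$, with $\xi$ uniform on the unit sphere. For every $c>0$ we have $\ell^*\le\|\Sigma_n(c)\|_{op}/B^2+\lambda c$. Thus $\ell^*\to0$ uniformly in $\xi$ as $B\to\infty$.

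Reveal the clean features to the learner. In round $t\le d$, the component of $\xi$ orthogonal to $x_1,\dots,x_{t-1}$ has a symmetric conditional law and expected squared norm $1-(t-1)/d$. The expected prediction error is at least this number. Summing gives $\mathcal R_T\ge d/2$.

**Theorem 2, the term $\Gamma_T$.** Fix a triple $(a,b,u)$ with value $Q=\min\{\sigma\sqrt T,\sigma^2/\Delta\}$. Since $\mathcal R_T\ge1/2$, we may assume $Q\ge10^6$.

*Construction.* Choose $\rho\in[1/2,1]$ with $\rho(1-\rho)=u^\top P(m)u$, and set
$$w=u/\rho,\qquad\eta=512\,\sigma/Q,\qquad z=\eta\,\Sigma_n(m)Du/\sigma.$$
Then $\|z\|_{P(m)}=\eta$ and $z^\top Du=\eta\sigma$. By (9), $\eta<\sigma/2\le\|w\|_{P(m)}$ and $\eta\le1$. In particular $w\pm z\ne0$. We use the instances $\mathcal I(w\pm z)$.

*Losses on $[a,b]$.* Put $p(c)=\|w\|_{P(c)}^2$ and $p_\pm(c)=\|w\pm z\|_{P(c)}^2$. Then $1/(1+p(m))=\rho$, so $p(m)\le1$. For $c\in[a,b]$, inequality (8) gives $p(c)\le2$ and $\|z\|^2_{P(c)}\le2\eta^2$. Also $|p(c)-p(m)|\le4A$. Therefore
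$$|p_\pm(c)-p(m)|\le4A+6\eta.$$
For every $q\ge0$,
$$0\le\frac1{1+q}-\rho+\rho^2(q-p(m))\le(q-p(m))^2 .$$
Apply this with $q=p_\pm(c)$. With $\varphi(c)=2\rho z^\top P(c)u$ and $\ell_0=\rho+\lambda m$, we obtain
$$|\ell^*_\pm(c)-\ell_0\pm\varphi(c)|\le\tau:=32\Delta+72\eta^2\qquad\text{on }[a,b].\tag{11}$$
Let $s=\varphi(b)-\varphi(a)=2\rho\eta\sigma\ge\eta\sigma$. We have $\eta\sigma\ge512\Delta$, and $Q\ge10^6$ gives $72\eta^2\le s/16$. Hence $\tau\le s/8$.

*Gaps.* By (11), both $\ell_+^*(a)-\ell_+^*(b)$ and $\ell_-^*(b)-\ell_-^*(a)$ are at least $s/2$. The two losses are convex by Claim 2. There are three cases.

- If $c\le a$, convexity gives $g_+(c)\ge s/2$.
- If $a\le c\le b$, then $g_+(c)+g_-(c)\ge\ell_+^*(c)+\ell_-^*(c)-\ell_+^*(b)-\ell_-^*(a)\ge s-4\tau\ge s/2$.
- If $c\ge b$, convexity gives $g_-(c)\ge\frac{c-a}{b-a}\cdot\frac s2\ge\frac cb\cdot\frac s2$.

*Information.* The output has the same law in both instances, and $\hat x\mid y\sim\mathcal N(y(w\pm z),\Sigma_n(c))$. By (8) and the third case above, a round at payment $c$ has divergence
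$$2\|z\|^2_{P(c)}\le4\eta^2\max\{1,c/b\}\le4\eta^2+8\eta^2g_-(c)/s.$$

Let $n=\lceil\eta^{-2}\rceil$, which is at most $T$ because $Q\le\sigma\sqrt T$. If the regret on $\mathcal I(w-z)$ is at least $s/\eta^2\ge Q/512$, we are done. Otherwise, the chain rule and the first part of Lemma 1 bound the divergence of the first $n$ rounds by $4\eta^2n+8\le16$. Lemma 1 then gives regret at least $nse^{-16}/16\ge Q/C$. Taking the supremum over triples concludes the proof. ∎

### B.6 Proof of Corollary 2

*Increasing returns.* For $\alpha>1$, consider the risk curve $r(c)=1/(1+sc^\alpha)$ with $s\ge1$. The ratio $(1-r(c))/c$ tends to $0$ at the origin, so it attains its maximum $\mu$ at a positive payment. This payment is tied with $0$ at weight $\mu$. Taking $c=s^{-1/\alpha}$ shows that $\mu\ge s^{1/\alpha}/2$. Hence $\bar\lambda=\infty$, and Theorem 1 applies.

*Upper bounds.* The case $\alpha=1$ follows from Theorem 1. In the remaining cases write $P=pI$ and $k_b=\inf_{(0,b]}|p''|$. Comparing $F_u(m)$ with the average of its endpoint values gives $\Delta\ge\|u\|^2k_b(b-a)^2/8$. By (8), $\sigma^2\le2\|u\|^2p(b)(b-a)^2/b^2$. Thus
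$$\sigma^2/\Delta\le16\,p(b)/(b^2k_b).$$
For $p(c)=c^\alpha$ with $\alpha<1$, this gives $\Gamma_T\le16/(\alpha(1-\alpha))$.

For the family indexed by $\beta$, it gives $\sigma^2/\Delta\le16/(\beta b^\beta)$. If $A\ge2\lambda(b-a)$, then $\Delta\ge A/2$, and (9) gives $\sigma^2/\Delta\le4$. Otherwise $\sigma^2\le4\lambda b$. Therefore
$$\Gamma_T\le4+\sup_b\min\big\{2\sqrt{\lambda bT},\,16/(\beta b^\beta)\big\}=O\big(T^{\beta/(1+2\beta)}\big).$$

*Lower bounds.* Take $a=0$, $\|u\|^2=\lambda$ and $b$ small. For both $p(c)=c$ and the $\beta$-family, $u^\top P(m)u\le1/4$ and $\sigma^2\ge\lambda b/2$. In the first case $\Delta=\lambda^2b^2$, and we take $b=T^{-1/3}$. In the second $\Delta\le(\lambda+\lambda^2)b^{1+\beta}$, and we take $b=T^{-1/(1+2\beta)}$. Theorem 2 gives the stated rates. ∎

## Appendix C: Proofs for Unknown Noise Covariances

**Upper bound in Theorem 3.** Maintain an interval, initially $[0,\bar c]$, with quartile points $q_1<q_2<q_3$. A stage consists of batches of doubling size $n$, starting from $\lceil C_0(d+\iota)\rceil$. Each batch pays each $q_i$ for $n$ rounds. Predictions use the clipped least-squares fit from the previous batch at that payment, or $0$ in the first batch.

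Apply (4) with $c=b=q_i$, which requires no knowledge of $P$, and apply Lemma 2 to $\mathcal E(\nu_{q_i})$. With probability at least $1-C/T$, in all completed batches, both $|\hat\ell(q_i)-\ell^*(q_i)|$ and the excess error of the fit are at most
$$\gamma_n=C\big(\sqrt{\iota/n}+(d+\iota)/n\big).$$

If $\hat\ell(q_1)>\min_i\hat\ell(q_i)+2\gamma_n$, discard the left quarter and start a new stage. Otherwise, apply the symmetric test to $q_3$. By convexity, $c^*$ is never discarded.

If neither test succeeds, the three true losses are within $4\gamma_n$ of each other. Extending the two secants through $q_2$ shows that $\ell^*\ge\ell^*(q_2)-8\gamma_n$. All three gaps are then at most $12\gamma_n$, so the next batch costs $O(n\gamma_n)$. A stage therefore costs $O(\sqrt{T\iota}+(d+\iota)\iota)$.

After $O(\iota)$ stages the interval has length at most $\bar c/T$. From then on, pay its right endpoint, whose gap is at most $1/T$, and refit in doubling batches. Clipping and failures are handled as in Appendix B.2. The total regret is $\widetilde O(\sqrt T+d)$. ∎

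**Lower bound in Theorem 3.** Let $x=y\sim\mathcal N(0,1)$, with Gaussian noise. Put $\eta=T^{-1/4}/2$, $h=c-1/2$ and $k_\pm=1\pm\eta$. Consider the precisions $P_\pm(c)=1+k_\pm h\in[1/4,7/4]$. For $\lambda=1/4$, Claim 2 gives
$$\ell_\pm^*(c)=\frac58\mp\frac{\eta h}4+\frac{k_\pm^2}{8+4k_\pm h}\,h^2,$$
where the coefficient of $h^2$ lies in $[1/44,9/20]$.

Taking $h=\pm\eta/4$ shows that both optimal losses are at most $5/8-\eta^2/32$. Hence $g_++g_-\ge\eta^2/16$. Comparison with $h=0$ gives $g_-(c)\ge h^2/44-\eta|h|/4$, so $h^2\le C(g_-(c)+\eta^2)$.

A round has divergence at most $C\eta^2h^2$. If the regret under $P_-$ is at most $\sqrt T$, the total divergence is therefore at most $C(\eta^2\sqrt T+\eta^4T)\le C$. Lemma 1 then gives regret $\Omega(T\eta^2)=\Omega(\sqrt T)$. ∎

## Appendix D: Useful Concentration and Testing Results

**Lemma 2** (Vershynin 2018, Lemma 2.7.7 and Corollary 2.8.3). *Let $(U_i,V_i)_{i\le n}$ be i.i.d. pairs of subgaussian variables. For $1\le k\le n$, with probability at least $1-2e^{-k}$,*
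$$\Big|\frac1n\sum_iU_iV_i-\mathbb E[U_1V_1]\Big|\le C\|U_1\|_{\psi_2}\|V_1\|_{\psi_2}\sqrt{k/n}.$$

**Lemma 3** (Bretagnolle–Huber; Lattimore and Szepesvári 2020, Theorem 14.2). *For any two laws and any event $E$,*
$$\mathbb P_+(E)+\mathbb P_-(E^c)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P_-,\mathbb P_+)\big).$$
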